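# Learning Memory Search from Initial Visits: Exact Conditions and Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a random walk is reported only through the order in which it discovers its states. This is the initial-visit emitting random walk (INVITE), a model of human memory search. Jun, Zhu, Rogers, Yang and Yuan proved that its maximum likelihood estimate (MLE) is consistent when the chain is strongly connected and every state can begin a list. They left the convergence rate open. We allow an arbitrary initial distribution and give a graph condition that is necessary and sufficient for identifying each row of the transition matrix. The MLE recovers every identifiable row at the parametric rate, and three starting states often suffice for the whole matrix. We then prove a finite-sample bound. With $m$ lists, $s$ edges and a near-uniform initial distribution, the minimax average row error is $\sqrt{s/m}$. It falls to $\sqrt{s/(mM)}$ for lists of length $M$ from sufficiently well-mixing chains. Both rates hold up to logarithmic factors, and the MLE attains both.

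## 1 Learning Memory Structure from Fluency Lists

Cognitive scientists often probe semantic memory by asking a person to name members of a category, such as animals, without repeating any. Related words tend to appear close together, so their order carries information about how they are stored. Abbott et al. [1] modeled such a list as a random walk on a network of words, with repeated visits deleted. Jun et al. [9] named this model INVITE, made its likelihood tractable, and proved that the MLE is consistent [9, Theorem 6].

That theorem leaves two questions. The first concerns its assumption that every word can come first. The underlying identifiability proof reads the transition probability from $i$ to $j$ off the lists that begin with $(i,j)$. Yet Jun et al. observe that words which never come first are common in real data. People open with "dog" or "cat", and "okapi" turns up later. By then the walk can wander unseen among the words already named. Can the transitions out of "okapi" still be learned?

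The second question is how many lists are needed. The First-Edge estimator [2] keeps only two items per list and is consistent under the same assumption. Consistency therefore does not explain why the rest of a list is useful. Jun et al. found an advantage for the MLE experimentally and listed its convergence rate as unknown.

We make two contributions. First, we replace the assumption on the initial distribution by an exact condition that can be checked in polynomial time (Theorem 1). Second, we bound the error of the MLE at every sample size (Theorem 2) and prove lower bounds that match up to logarithms (Theorem 3). On well-mixing chains with $n$ states, complete lists reduce the number of lists needed by a factor of order at least $n/\log^2 n$, compared with any method based on first edges. Section 2 presents the results and Section 3 applies them to examples. Complete proofs are in the supplementary material.

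## 2 The INVITE Model and Its MLE

Let $S=\{1,\dots,n\}$ with $n\ge3$. A walk $X_0,X_1,\dots$ has initial distribution $\pi$ and transition matrix $P$, whose $i$-th row is $P_i$. An *edge* is a pair $(i,j)$ with $P_{ij}>0$. Self-transitions cannot be identified [9, Theorem 4], so all transition matrices have zero diagonal. For $n\le s\le n(n-1)$, let $\mathcal P_s$ be the set of those with at most $s$ edges. The choice $s=n(n-1)$ is the unrestricted model of [9].

**Assumption A0.** *The true matrix $P\in\mathcal P_s$ is strongly connected.*

We assume nothing about $\pi$. Its support $\Sigma$ is the set of *starting states*. Let $\mu$ be the stationary distribution and $\tau_i=\min\{t\ge0:X_t=i\}$. The censored list $(a_1,\dots,a_n)$ orders the states by $\tau_i$. We observe the first $M$ items of $m$ independent lists, where $2\le M\le n$. Lists are *complete* if $M=n$.

### 2.1 Exit distributions and the likelihood

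For $A\subsetneq S$, let $H_A(u,j)$ be the probability that $j$ is the first state outside $A$ visited by a walk from $u$, counting time $0$. Put $L=I-P$, and let $e_u$ be the $u$-th unit row vector. Under A0, $H_A$ is stochastic and is the unique solution of

$$H_A(u,\cdot)=e_u\quad(u\notin A),\qquad L_uH_A=0\quad(u\in A).\tag{1}$$

The strong Markov property gives $H_AH_B=H_B$ for $A\subseteq B\subsetneq S$.

For a list, write $A_k=\{a_1,\dots,a_k\}$. The conditional law of $a_{k+1}$ is $U_k=H_{A_k}(a_k,\cdot)$. Primes denote the same objects computed from a candidate matrix $P'$. The likelihood separates in $\pi$ and $P$. The MLE of $\pi$ is the empirical law of the first item, and the remaining log likelihood is

$$\ell(P')=\sum_{\text{lists}}\ \sum_{k=1}^{M-1}\log U'_k(a_{k+1}).$$

Its supremum need not be attained. For the two lists $(1,2,3)$ and $(2,1,3)$ on three states, $e^{\ell(P')}$ equals $P'_{12}P'_{21}$ unless that product is $1$, in which case it equals $0$. We therefore call $\widehat P\in\mathcal P_s$ an *MLE* if

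$$\ell(\widehat P)\ge\sup_{P'\in\mathcal P_s}\ell(P')-1.$$

Our results hold for every such choice, including exact maximizers.

### 2.2 Consistency of the MLE

A *path* is a directed path without repeated states. A single state counts as a path.

**Definition 1.** A state $i$ is *masked* if $S\setminus\{i\}$ has a partition into nonempty sets $B_0,B_1$ such that:

- **(M1)** every path from $\Sigma$ to $i$ contains all of $B_0$ or all of $B_1$;
- **(M2)** every edge from $B_0$ to $B_1$ ends at a state $j$ with $P_{ij}>0$.

For example, suppose that $i$ can be reached only through $v$, and that $P_{iv}>0$. Then $i$ is masked, with $B_1=\{v\}$.

**Theorem 1.** *Assume A0 and complete lists. Fix a state $i$.*

*(a) If $i$ is not masked, then $\widehat P_i\to P_i$ almost surely, and for every $m$,*

$$\mathbb E\|\widehat P_i-P_i\|_1^2\le C(\pi,P)/m.$$

*(b) If $i$ is masked, there are $r\ne0$ and $t_0>0$ with the following property. For every $t\in[0,t_0]$, replacing $P_i$ by $P_i+tr$ gives a strongly connected transition matrix with the same law of lists. No estimator of row $i$ is consistent at two points of this segment.*

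The alternatives in (b) belong to the unrestricted model and may have additional edges. In that model, identifiability thus depends only on the supports of $\pi$ and $P$.

The condition is easy to test. On $S\setminus\{i\}$, draw an arc from $j$ to $k$ if some path from $\Sigma$ to $i$ avoids both, or if $P_{kj}>0=P_{ij}$. Conditions (M1) and (M2) say exactly that no arc goes from $B_1$ to $B_0$. Hence $i$ is unmasked if and only if this auxiliary graph is strongly connected.

**Corollary 1.** *Assume A0.*

*(a) Starting states are never masked.*

*(b) If $|\Sigma|=1$, some state is masked.*

*(c) If $|\Sigma|\ge3$ and the graph stays strongly connected after deleting any one state, then no state is masked.*

Part (a) with $\Sigma=S$ recovers the consistency theorem of [9].

We sketch the proof of Theorem 1. The exit distributions along a path with state set $A$ determine the span of the rows $L_u$, $u\in A$. An undetectable change to row $i$ must lie in this span for every path to $i$. It must also keep the row nonnegative. A maximum principle turns these two requirements into (M1) and (M2).

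### 2.3 Convergence rate of the MLE

The constant in Theorem 1 hides the dependence on $n$. To expose it, we examine the early part of each walk. A *horizon* $\zeta$ is a nonnegative integer constant, or a geometric variable with $\mathbb P(\zeta\ge t)=\lambda^t$, $\lambda<1$, independent of the walk. If $M<n$, we require a constant $\zeta\le M-2$. Define

$$R=\sum_i\mathbb P(\tau_i\le\zeta),\qquad g=\max_i\ \mathbb E\big[\#\{0\le t\le\zeta:X_t=i\}\mid X_0=i\big],$$

$$\gamma_i=\min_{j\ne i}\big\{\mathbb P(\tau_i\le\zeta)-2\,\mathbb P(\tau_j<\tau_i\le\zeta)\big\}.$$

Here $R$ counts early discoveries and $g$ measures repetition. The margin $\gamma_i$ is large when $i$ is often found early and no single state usually precedes it.

**Theorem 2.** *Assume A0. There is a universal constant $C$ such that, for every $\pi$, $m$, $M$ and horizon,*

$$\mathbb E\sum_i\max(\gamma_i,0)\,\|\widehat P_i-P_i\|_1\le C\,g\sqrt{\frac{R\,s\log(nm)}{m}}.$$

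The MLE does not use the horizon, so it satisfies all these bounds at once. No lower bound on the positive transition probabilities is needed.

The proof has two parts. First, all the exponentially many exit distributions are Lipschitz functions of $O(n^3)$ hitting probabilities. This bounds the MLE's total squared error in predicting next items by $O(s\log(nm))$. Second, Gaussian elimination in the order of a list converts prediction errors into row errors. The coefficients of this conversion are controlled by revisits of the true walk.

We now specialize to the average row error

$$\operatorname{err}(\widehat P)=\frac1n\sum_i\|\widehat P_i-P_i\|_1.$$

Call a distribution *$K$-flat* if its entries lie in $[1/(Kn),K/n]$. Call $P$ *$(K,\delta)$-diffuse* if $\mu$ is $K$-flat and

$$\sum_{t\ge1}|(P^t)_{ui}-\mu_i|\le\delta\qquad\text{for all }u,i.$$

**Corollary 2.** *Assume A0 and let $K\ge1$. There are positive constants $C_K,\delta_K$, depending only on $K$, such that the following hold.*

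*(a) If $\pi$ is $K$-flat, then $\mathbb E\operatorname{err}(\widehat P)\le C_K\sqrt{s\log(nm)/m}$.*

*(b) Let $P$ be $(K,\delta_K)$-diffuse. Suppose either that $\pi$ is $K$-flat, or that $M=n$ and $\max_i\pi_i\le1/3$. Then*

$$\mathbb E\operatorname{err}(\widehat P)\le C_K\sqrt{\frac{s\log(nm)}{mM}}.$$

Neither rate can be improved by more than logarithmic factors. Below, an estimator is any rule that outputs a transition matrix.

**Theorem 3.** *(a) Let $\pi$ be uniform and $s\ge8n$. For every estimator based on $m$ complete lists, some strongly connected $P\in\mathcal P_s$ has*

$$\mathbb E\operatorname{err}\ge c\min\{1,\sqrt{s/m}\},$$

*where $c>0$ is universal.*

*(b) For each $\delta>0$ there are $c_\delta,C_\delta>0$ with the following property. Let $s\ge C_\delta n$ and let $\pi$ be arbitrary. For every estimator that sees the $m$ uncensored walks up to their $M$-th distinct state, some $(1,\delta)$-diffuse $P\in\mathcal P_s$ has*

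$$\mathbb E\operatorname{err}\ge c_\delta\min\Big\{1,\sqrt{\frac{s}{mM\log n}}\Big\}.$$

On diffuse chains, censoring therefore costs at most logarithmic factors. Taking $M=2$ in (b) shows that every method based on first edges needs $\Omega(s/\log n)$ lists to reach a small fixed error. With complete lists, the MLE needs only $O((s/n)\log n)$.

## 3 Examples

### 3.1 Toy graphs

Jun et al. experimented with undirected ring, star and grid graphs. The ring and the grid stay connected after deleting any one state, so any three starting states make the MLE consistent. In the star, every leaf outside $\Sigma$ is masked, with $B_1$ consisting of the hub. Every leaf must therefore be a starting state.

Theorem 2 also gives large gains on some slowly mixing graphs.

**Corollary 3.** *Let $P\in\mathcal P_s$ be simple random walk on a connected undirected vertex-transitive graph, with eigenvalues $1=\theta_1>\theta_2\ge\dots\ge\theta_n$. Put $\kappa=\frac1n\sum_{k\ge2}(1-\theta_k)^{-1}$. For uniform $\pi$ and complete lists,*

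$$\mathbb E\operatorname{err}(\widehat P)\le C\kappa^{5/2}\sqrt{\frac{s\log(nm)}{mn}}.$$

On the square grid with periodic boundary, $\kappa=O(\log n)$. With an edge budget $s=O(n)$, any fixed accuracy is reached from $O(\log^6n)$ lists. On the three-dimensional periodic grid, $\kappa=O(1)$ and $O(\log n)$ lists suffice. The estimator knows the budget but not the graph. In comparison, First-Edge has data on at most $m$ rows.

### 3.2 Dense networks with few opening words

Suppose all off-diagonal entries of $P$ lie in $[2/(Kn),K/n]$, with $n\ge\max(4,2K)$. Then $\mu=\mu P$ is $K$-flat, and any two rows share mass at least $1/K$. Coupling gives

$$|(P^t)_{ui}-\mu_i|\le (K/n)(1-1/K)^{t-1},$$

so $P$ is $(K,K^2/n)$-diffuse.

Let $\pi$ be uniform on just three words. For fixed $K$ and large $n$, the unrestricted MLE from complete lists has expected error $O(\sqrt{n\log(nm)/m})$. The theorem of [9] does not apply here, and First-Edge sees only three rows.

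## 4 Related Work

The closest work is Jun et al. [9], from which we take the model and the absorbing-walk form of the likelihood. Zemla et al. [15] adapted the approach to estimate individual semantic networks. First-Edge comes from the study of cascades by Abrahao et al. [2]. When $\pi>0$ and $n$ is fixed, an $m^{-1/2}$ rate follows from routine multinomial arguments. The new content here is the exact condition for arbitrary $\pi$, and the dependence on $n$, $s$ and $M$.

The Markov chain choice model of Blanchet et al. [4] also uses exit distributions. Gupta and Hsu [8] identify it from choice probabilities for assortments selected by the analyst. Their proof uses the orthogonality between absorption probabilities and rows of $I-P$, and our Lemma 3 starts from the same fact. In INVITE, the walk decides which absorbing sets occur. The resulting equations can be rank deficient, and nonnegativity then decides identifiability. Akcay et al. [3] use the first-visit order in the choice model to develop EM algorithms for partial rankings.

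Our likelihood bound follows the exponential-moment method of Wong and Shen [14] and Zhang [16]. Its covering step uses Warren's theorem [13] in the form given by Goldberg and Jerrum [6]. Solan and Vieille [11] bound the sensitivity of exit distributions to changes in the transition matrix, whereas Lemma 4 measures changes through hitting probabilities. The probabilistic reading of Gaussian elimination in Lemma 2 is classical state reduction [7]. The second-moment argument in Section D is of the type used by Khas'minskii [10].

## 5 Discussion

Several questions remain. First, the upper and lower bounds differ by logarithmic factors, and our constants are not optimized. Second, Theorem 2 says nothing about a row with $\gamma_i\le0$. If such a row is unmasked, Theorem 1 gives its rate in $m$ but no explicit constant. Third, we retain the strong connectivity assumed in [9]. Finally, the likelihood is nonconvex, and we do not show that it can be maximized efficiently. The proofs use only $\ell(\widehat P)\ge\ell(P)-1$, so they also cover any optimizer over $\mathcal P_s$ that reaches this level.

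# Supplementary Material

## A Results Required for Theorems 1 and 2

An MLE may fail to be strongly connected. Lemma 1 removes this difficulty.

**Lemma 1.** *Given an MLE $\widehat P$, there is a strongly connected $P'$ with at most $2s$ edges such that $\ell(P')\ge\ell(P)-2$ and $\|\widehat P_i-P_i\|_1\le2\|P'_i-P_i\|_1$ for all $i$.*

*Proof.* Each exit probability is a sum, over finite walks, of products of transition probabilities. By Fatou's lemma it is lower semicontinuous in the matrix, and so is $\ell$. Take $P'=(1-\eta)\widehat P+\eta P$ with $\eta\in(0,1/2]$ sufficiently small. ∎

For a sequence of distinct states, put $\varepsilon_l=\|U_l-U'_l\|_1$. For $l\le k<n$, let $c_{kl}$ be the probability that a $P$-walk from $a_k$ visits $a_l$ before leaving $A_k$. In particular, $c_{kk}=1$.

**Lemma 2.** *Let $P,P'$ be strongly connected, let $a_1,\dots,a_k$ be distinct with $k<n$, and put $i=a_k$. Then*

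$$\|(P'_i-P_i)H'_{A_k}\|_1\le\sum_{l\le k}c_{kl}\,\varepsilon_l,\tag{2}$$

$$\|(P'_i-P_i)H_{A_k}\|_1\le\sum_{l\le k}\varepsilon_l.\tag{3}$$

*Proof.* Put $v_l=e_{a_l}-U_l$, $\rho_0=P_i$ and $\rho_l=P_iH_{A_l}$. The vector $\rho_{l-1}$ vanishes on $A_{l-1}$, so

$$\rho_l=\rho_{l-1}H_{A_l}=\rho_{l-1}-\rho_{l-1}(a_l)\,v_l.$$

By (1), $\rho_k=U_k$. Therefore

$$L_i=v_k+\rho_k-\rho_0=v_k-\sum_{l\le k}\rho_{l-1}(a_l)\,v_l=:\sum_{l\le k}b_lv_l.$$

Here $0\le b_k\le1$. For $l<k$, $|b_l|$ is the probability that a walk from $i$ is at $a_l$ at its first positive time outside $A_{l-1}$. Such a walk has not yet left $A_k$, so $|b_l|\le c_{kl}$.

We have $L'_iH'_{A_k}=0$ by (1), and $v'_lH'_{A_k}=0$ because $H'_{A_l}H'_{A_k}=H'_{A_k}$. Hence

$$(P'_i-P_i)H'_{A_k}=L_iH'_{A_k}=\sum_{l\le k}b_l\,(U'_l-U_l)H'_{A_k}.$$

A stochastic matrix does not increase the $\ell_1$ norm of a row vector, which proves (2). Exchanging $P$ and $P'$ and bounding the coefficients by $1$ proves (3). ∎

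## B The Proofs of Theorem 1 and Corollary 1

Let $\mathcal A_i$ be the family of state sets $A\ne S$ of paths from $\Sigma$ to $i$. Define the closed cone of row vectors

$$\mathcal K_i=\Big\{r:\ \sum_jr_j=0,\ \ r_i=0,\ \ r_j\ge0\text{ whenever }P_{ij}=0\Big\}.$$

**Lemma 3.** *State $i$ is masked if and only if some nonzero $r\in\mathcal K_i$ satisfies $rH_A=0$ for all $A\in\mathcal A_i$.*

*Proof.* For $y\in\mathbb R^n$ put $r(y)=-\sum_uy_u\mu_uL_u$. Stationarity gives

$$r(y)_j=\sum_u\mu_uP_{uj}(y_u-y_j).\tag{4}$$

The left kernel of $L$ is spanned by $\mu>0$. Hence every zero-sum vector has the form $r(y)$, and $r(y)=0$ exactly when $y$ is constant.

For $A\ne S$, the rows $L_u$, $u\in A$, are independent. They lie in the left kernel of $H_A$, and they span it because $H_A$ has rank $n-|A|$. Consequently,

$$r(y)H_A=0\iff y\text{ is constant on }S\setminus A.\tag{5}$$

Suppose $r=r(y)\ne0$ has the stated properties. If $y$ were constant on $S\setminus\{i\}$, then $r_i=0$ and (4) would make it constant everywhere. So the set $B_1$ of maximizers of $y$ on $S\setminus\{i\}$ has a nonempty complement $B_0$ there.

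By (5), the states missed by a path from $\Sigma$ to $i$ all lie in one part. This is (M1). Now let $j\in B_1$ with $P_{ij}=0$. Every term of (4) is nonpositive, while $r_j\ge0$. Thus $P_{uj}=0$ for all $u\in B_0$, which is (M2).

Conversely, suppose $i$ is masked. Set $y=0$ on $B_0$ and $y=1$ on $B_1$, and choose $y_i$ so that $r(y)_i=0$. Then $r(y)\ne0$. By (M1) and (5), $r(y)H_A=0$ for all $A\in\mathcal A_i$. Let $j\ne i$ with $P_{ij}=0$. If $j\in B_0$, then (4) is nonnegative. If $j\in B_1$, it is zero by (M2). Hence $r(y)\in\mathcal K_i$. ∎

**Proof of Theorem 1(a).** Constants in this proof may depend on $(\pi,P)$. Take $P'$ from Lemma 1. Let $p$ and $p'$ be the laws of a list under $(\pi,P)$ and $(\pi,P')$, and let $p_m$ be the empirical law. Let $p_{\min}$ be the smallest positive value of $p$. Since $\ell(P')\ge\ell(P)-2$ and $\mathrm{KL}\le\chi^2$,

$$\mathrm{KL}(p_m\|p')\le\mathrm{KL}(p_m\|p)+\frac2m\le\frac{\|p_m-p\|_1^2}{p_{\min}}+\frac2m.$$

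Pinsker's inequality and the triangle inequality give

$$\|p'-p\|_1\le C\big(\|p_m-p\|_1+m^{-1/2}\big).\tag{6}$$

Take a path $a_1,\dots,a_k=i$ from $\Sigma$ with $k<n$. Each prefix $b=(a_1,\dots,a_l)$ has probability $p(b)>0$. Since $p(b,j)=p(b)U_l(j)$, and likewise for $p'$,

$$p(b)\,\varepsilon_l\le\sum_j|p(b,j)-p'(b,j)|+|p(b)-p'(b)|\le2\|p-p'\|_1.$$

By (3), $\|(P'_i-P_i)H_A\|_1\le C\|p-p'\|_1$ for every $A\in\mathcal A_i$.

By Lemma 3, the continuous function $r\mapsto\sum_{A\in\mathcal A_i}\|rH_A\|_1$ is positive on the compact set $\{r\in\mathcal K_i:\|r\|_1=1\}$. By homogeneity it is at least $c\|r\|_1$ on $\mathcal K_i$, for some $c>0$. Since $P'_i-P_i\in\mathcal K_i$, Lemma 1 and (6) yield

$$\|\widehat P_i-P_i\|_1\le C\big(\|p_m-p\|_1+m^{-1/2}\big).$$

Finally, $p_m\to p$ almost surely and $\mathbb E\|p_m-p\|_1^2\le n!/m$. ∎

**Proof of Theorem 1(b).** Take $r$ from Lemma 3, and let $P'$ be $P$ with row $i$ replaced by $P_i+tr$. For small $t\ge0$, this is a transition matrix with zero diagonal that retains all edges of $P$.

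Let $B\ne S$ be the state set of a prefix that has positive probability under $P$. If $i\notin B$, then $H'_B=H_B$ by (1). If $i\in B$, a walk producing the prefix contains a path from $\Sigma$ to $i$ with state set $A\subseteq B$. Then $rH_B=rH_AH_B=0$, and (1) again gives $H'_B=H_B$.

Every list possible under $P$ therefore has the same probability under $P'$. These probabilities sum to one, so the laws agree. ∎

**Proof of Corollary 1.** (a) The one-state path violates (M1).

(b) If $\Sigma=\{v\}$, choose $i$ with $P_{iv}>0$ and take $B_1=\{v\}$.

(c) Suppose $i$ is masked, so that $i\notin\Sigma$. Fix $b\in B_0$. Some path from $\Sigma$ to $i$ avoids $b$. Discard the portion before its last starting state. The remaining path has exactly one starting state, and it contains $B_1$ by (M1). Thus $|B_1\cap\Sigma|\le1$. Likewise $|B_0\cap\Sigma|\le1$, contradicting $|\Sigma|\ge3$. ∎

## C Results Required for Theorem 2

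Tiny transition probabilities can determine how a walk leaves a set, so rounding the entries of a matrix need not approximate its exit distributions. We round hitting probabilities instead, using the following bound [13, 6]: *if $q\ge s$, then $q$ real polynomials of degree at most $d$ in $s$ variables realize at most $(8edq/s)^s$ sign vectors in $\{-,0,+\}^q$.*

**Lemma 4.** *For every integer $J\ge1$ there is a set $\mathcal N$ of at most $(44n^6J)^s$ strongly connected matrices with the following property. Each strongly connected $P'\in\mathcal P_s$ has some $P^\circ\in\mathcal N$ such that*

$$|H'_A(u,j)-H^\circ_A(u,j)|\le2n/J\qquad\text{for all }A\subsetneq S\text{ and all }u,j.$$

*Proof.* For $j\ne v$, let $h'_{jv}(u)$ be the probability that a $P'$-walk from $u$ hits $j$ before $v$. A function $f$ is *harmonic* for $P'$ at $u$ if $(P'f)(u)=f(u)$. Thus $h'_{jv}$ is harmonic outside $\{j,v\}$.

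**Step 1:** it suffices that $\|h'_{jv}-h^\circ_{jv}\|_\infty\le1/J$ for all $j\ne v$.

Fix $A$ and $j\notin A$, and put $f=H'_A(\cdot,j)$. For $v\notin A\cup\{j\}$ we have $0\le f\le h'_{jv}$, and both functions vanish at $v$. Strong connectivity gives $(P'h'_{jv})(v)>0$. Hence

$$b_v:=\frac{(P'f)(v)}{(P'h'_{jv})(v)}\in[0,1].$$

The function $f-\sum_vb_vh'_{jv}$ is harmonic on $A$. By the choice of $b_v$, it is also harmonic at each $v\notin A\cup\{j\}$. A function harmonic everywhere except at $j$ is constant, by optional stopping at $\tau_j$. Thus $f=b_0+\sum_vb_vh'_{jv}$ for a constant $b_0$.

Put $f^\circ=b_0+\sum_vb_vh^\circ_{jv}$, so that $\|f^\circ-f\|_\infty\le n/J$. The difference $f^\circ-H^\circ_A(\cdot,j)$ is harmonic for $P^\circ$ on $A$ and equals $f^\circ-f$ outside $A$. By the maximum principle it is bounded by $n/J$ in absolute value. The triangle inequality proves the claim.

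**Step 2:** counting.

Fix $s$ off-diagonal positions that contain the support. There are at most $n^{2s}$ choices. For distinct $u,j,v$, Cramer's rule writes $h'_{jv}(u)=F/G$, where $F,G$ are polynomials of degree at most $n$ in these $s$ entries. The denominator is the determinant of $I-P'$ restricted to $S\setminus\{j,v\}$, which is positive for strongly connected $P'$.

Consider all the polynomials $F-tG$ with $t\in\{0,1/J,\dots,1\}$. Their number is $n(n-1)(n-2)(J+1)$, which lies between $s$ and $2n^3J$. They realize at most $(44n^4J)^s$ sign vectors. Two strongly connected matrices with the same sign vector satisfy the condition of Step 1. Choose one such matrix for each sign vector that has one. ∎

**Lemma 5.** *The matrix $P'$ of Lemma 1 satisfies*

$$\mathbb E\sum_{\mathrm{lists}}\sum_{k<M}\varepsilon_k^2\le Cs\log(nm)$$

*for a universal constant $C$.*

*Proof.* Apply Lemma 4 with edge budget $\min\{2s,n(n-1)\}$ and $J=2mn^3$. The accuracy is $\xi=1/(mn^2)$, and $\log|\mathcal N|\le Cs\log(nm)$. For $P^\circ\in\mathcal N$, define a probability vector on $S\setminus A_k$ by

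$$V_k(j)=\frac{U^\circ_k(j)+\xi}{1+(n-k)\xi},$$

and put

$$Y(P^\circ)=\sum_{\text{lists}}\sum_{k<M}\Big[\frac12\log\frac{V_k(a_{k+1})}{U_k(a_{k+1})}+\frac18\|U_k-V_k\|_1^2\Big].$$

Any probability vectors $U,V$ satisfy

$$\sum_j\sqrt{U(j)V(j)}\le\big(1-\tfrac14\|U-V\|_1^2\big)^{1/2}\le e^{-\|U-V\|_1^2/8}.$$

Conditioning on one item at a time therefore gives $\mathbb Ee^{Y(P^\circ)}\le1$. By Jensen's inequality, $Y^*=\max_{\mathcal N}Y$ satisfies $\mathbb EY^*\le\log|\mathcal N|$.

Now let $P^\circ$ approximate $P'$. Then $U'_k\le(1+n\xi)V_k$ entrywise, which implies $\|U'_k-V_k\|_1\le2n\xi$. It also implies

$$\sum_{\text{lists}}\sum_{k<M}\log\frac{V_k(a_{k+1})}{U_k(a_{k+1})}\ge\ell(P')-\ell(P)-mn^2\xi\ge-3.$$

Hence the sum of the $\|U_k-V_k\|_1^2$ is at most $8Y^*+12$. Since $\varepsilon_k^2\le2\|U_k-V_k\|_1^2+8n^2\xi^2$, the sum of the $\varepsilon_k^2$ is at most $16Y^*+27$. Take expectations. ∎

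## D The Proof of Theorem 2

Take $P'$ from Lemma 1. Put $\Delta=P'-P$ and $\mathcal I=\{i:\gamma_i>0\}$. Give each hidden walk an independent copy of $\zeta$. For one walk, write $t_k=\tau_{a_k}$ and define

$$Z_{ij}=\mathbf 1\{\tau_i\le\zeta\}-2\cdot\mathbf 1\{\tau_j<\tau_i\le\zeta\},\qquad w_{kl}=\mathbf 1\{t_k\le\zeta\}\,c_{kl},\qquad W_l=\sum_{k=l}^{n-1}w_{kl}.$$

Since $t_k\ge k-1$, the restriction on the horizon ensures that $W_l=0$ for $l\ge M$.

**Step 1:** an inequality for each list.

Let $i=a_k$ with $k<n$ and $t_k\le\zeta$. Multiplication by $H'_{A_k}$ fixes the part of $\Delta_i$ outside $A_k$ and does not increase the norm of the rest. As $\Delta_{ii}=0$,

$$\|\Delta_iH'_{A_k}\|_1\ge\sum_{j\notin A_k}|\Delta_{ij}|-\sum_{j\in A_k}|\Delta_{ij}|=\sum_{j\ne i}Z_{ij}|\Delta_{ij}|.$$

For every other $i$, all $Z_{ij}$ with $j\ne i$ are nonpositive. Summing and applying (2),

$$\sum_{i\in\mathcal I}\sum_{j\ne i}Z_{ij}|\Delta_{ij}|\le\sum_{l<M}W_l\,\varepsilon_l.\tag{7}$$

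This holds pathwise, so the dependence of $P'$ on the data causes no difficulty.

**Step 2:** $\mathbb E\sum_lW_l^2\le8g^2R$.

Let $\mathcal F_k$ record the walk up to time $t_k$ and the indicators $\mathbf 1\{\zeta\ge t\}$ for $t\le t_k$. By the strong Markov property, $w_{kl}$ is the conditional probability, given $\mathcal F_k$, that $t_k\le\zeta$ and the walk visits $a_l$ during $[t_k,t_{k+1})$.

Fix $k\ge l$ and suppose $t_k\le\zeta$. The segments $[t_{k'},t_{k'+1})$ with $k'\ge k$ and $t_{k'}\le\zeta$ are disjoint, and all but at most one lie inside $[t_k,\zeta]$. The conditional expected number of visits to $a_l$ in $[t_k,\zeta]$ is at most $g$, because at the first such visit the remaining horizon is stochastically no larger than $\zeta$. Therefore

$$\mathbb E\Big[\sum_{k'\ge k}w_{k'l}\,\Big|\,\mathcal F_k\Big]\le(1+g)\mathbf 1\{t_k\le\zeta\}\le2g\,\mathbf 1\{t_k\le\zeta\}.$$

Since $W_l^2\le2\sum_kw_{kl}\sum_{k'\ge k}w_{k'l}$, two applications of this bound give

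$$\mathbb EW_l^2\le4g\,\mathbb EW_l\le8g^2\,\mathbb P(t_l\le\zeta).$$

Summing over $l$ proves the claim.

**Step 3:** averaging over lists.

Let $\bar Z_{ij}$ be the average of $Z_{ij}$ over the $m$ walks. By (7), Cauchy–Schwarz, Step 2 and Lemma 5,

$$\mathbb E\sum_{i\in\mathcal I}\sum_{j\ne i}\bar Z_{ij}|\Delta_{ij}|\le\frac1m\sqrt{8g^2Rm}\,\sqrt{Cs\log(nm)}.\tag{8}$$

Since $\mathbb EZ_{ij}\ge\gamma_i$ and $\|\Delta_i\|_1\le2$,

$$\sum_{i\in\mathcal I}\gamma_i\|\Delta_i\|_1\le\sum_{i\in\mathcal I}\sum_{j\ne i}\bar Z_{ij}|\Delta_{ij}|+2\sum_i\max_{j\ne i}|\bar Z_{ij}-\mathbb EZ_{ij}|.\tag{9}$$

Let $m_i$ be the number of walks with $\tau_i\le\zeta$, and note that $|Z_{ij}|=\mathbf 1\{\tau_i\le\zeta\}$. Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\max_{j\ne i}|\bar Z_{ij}-\mathbb EZ_{ij}|\le\frac2m\,\mathbb E\sqrt{2m_i\log(2n)}.$$

Also $\sum_i\mathbb E\sqrt{m_i}\le\sqrt{nmR}$. So the last term of (9) has expectation at most $4\sqrt{2nR\log(2n)/m}$. As $s\ge n$ and $g\ge1$, combining this with (8) and Lemma 1 proves the theorem. ∎

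## E The Proofs of Corollaries 2 and 3

**Corollary 2(a).** Take $\zeta=0$. Then $R=g=1$ and $\gamma_i=\pi_i\ge1/(Kn)$. ∎

**Corollary 2(b).** Put $\alpha=K^{-7}/100$ and $\delta=\delta_K=\alpha/(200K)$. Take the constant horizon $N=\min\{M-2,\lfloor\alpha n\rfloor\}$. Then $R\le N+1$ and $N+1\ge\alpha M$.

From any state, the expected number of visits to $i$ at times $1,\dots,N$ is within $\delta$ of $N\mu_i$. Moreover $N\mu_i+\delta\le0.011K^{-6}$, so $g\le1.011$. Let $\nu_i=\sum_{t=0}^N(\pi P^t)_i$. The strong Markov property gives

$$\mathbb P(\tau_i\le N)\ge\nu_i/g,\qquad\mathbb P(\tau_j<\tau_i\le N)\le\nu_j(N\mu_i+\delta).$$

Thus $\gamma_i\ge\nu_i/g-2(N\mu_i+\delta)\max_j\nu_j$.

**Case 1:** $\pi$ is $K$-flat. Then $K^{-2}\mu\le\pi P^t\le K^2\mu$ for all $t$, so

$$\gamma_i\ge\frac{N+1}{K^3n}\Big(\frac1{1.011}-0.022\Big).$$

**Case 2:** $M=n$ and $\max_i\pi_i\le1/3$. Since $P_{ii}=0$, diffuseness gives $\mu_i\le\delta$ for all $i$, so $n\ge1/\delta$. Hence $N\ge\alpha n/2$ and $N\mu_i\ge100\delta$. It follows that $\nu_i\ge0.99N\mu_i$ and $\nu_j\le0.35$, so

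$$\gamma_i\ge N\mu_i\Big(\frac{0.99}{1.011}-2(1.01)(0.35)\Big)\ge\frac{N\mu_i}4.$$

In both cases $\gamma_i\ge(N+1)/(8K^3n)$. Theorem 2 gives

$$\mathbb E\operatorname{err}(\widehat P)\le CK^3\sqrt{\frac{s\log(nm)}{m(N+1)}},$$

and $N+1\ge\alpha M$ completes the proof. ∎

**Corollary 3.** Take a geometric horizon with $\lambda=1-1/n$. The matrix $G=(I-\lambda P)^{-1}$ counts expected visits up to $\zeta$. It is symmetric, its diagonal entries all equal $g$, and every entry of $\pi G$ equals $1$. Hence $\mathbb P(\tau_i\le\zeta)=1/g$ and $R=n/g$. Since $1-\lambda\theta_k\ge\lambda(1-\theta_k)$ and $\kappa\ge1/3$,

$$g=\frac1n\sum_k\frac1{1-\lambda\theta_k}\le1+\frac\kappa\lambda\le5\kappa.$$

Fix $i\ne j$. The probability of reaching either state from the other within the horizon is $\rho=G_{ij}/g$. All eigenvalues of $G$ are at least $1/2$, so

$$2g(1-\rho)=(e_i-e_j)G(e_i-e_j)^\top\ge1.$$

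Let $\beta_i=\mathbb P(\tau_i<\tau_j,\ \tau_i\le\zeta)$, and define $\beta_j$ symmetrically. Memorylessness gives $\beta_i+\rho\beta_j=\beta_j+\rho\beta_i=1/g$. As $\rho<1$, both equal $1/(g(1+\rho))$. Therefore

$$\mathbb P(\tau_i\le\zeta)-2\,\mathbb P(\tau_j<\tau_i\le\zeta)=\frac1g-2\rho\beta_j=\frac{1-\rho}{g(1+\rho)}\ge\frac1{4g^2}.$$

Substitute $\gamma_i\ge1/(4g^2)$, $R=n/g$ and $g\le5\kappa$ into Theorem 2. ∎

## F The Proof of Theorem 3

We use Assouad's method [12, Chapter 2] in the following form. Let matrices $P^\sigma$ be indexed by $\sigma\in\{\pm1\}^F$, with data laws $Q_\sigma$. Suppose that different bits control disjoint sets of entries, and that flipping a bit changes its entries by $\beta$ in $\ell_1$ norm. Write $\sigma^f$ for $\sigma$ with bit $f$ flipped. Then, for every possibly randomized estimator,

$$\max_\sigma\sum_{f\in F}\mathrm{KL}(Q_\sigma\|Q_{\sigma^f})\le\frac{|F|}2\quad\Longrightarrow\quad\max_\sigma\mathbb E_\sigma\operatorname{err}\ge\frac{\beta|F|}{4n}.\tag{10}$$

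Indeed, under a uniform $\sigma$, bit $f$ contributes at least $\beta/(2n)$ times the average of $1-\mathrm{TV}(Q_\sigma,Q_{\sigma^f})$. By Pinsker's and Jensen's inequalities, the total variation averaged over $\sigma$ and $f$ is at most $1/2$.

**Part (a).** Split the states into $\lfloor n/2\rfloor$ *sources* and a cycle $y_1,\dots,y_q$. From $y_l$ with $l<q$, the walk moves to $y_{l+1}$. From $y_q$ it moves to $y_1$ with probability $1-\eta$, and otherwise to a uniform source.

Put $d=\lfloor s/(8n)\rfloor$ and let $0<\epsilon\le1/2$. For each source $x$ and $1\le b\le d$, set

$$P^\sigma_{x,y_{2b-1}}=\frac{1+\epsilon\sigma_{xb}}{2d},\qquad P^\sigma_{x,y_{2b}}=\frac{1-\epsilon\sigma_{xb}}{2d}.$$

For $0<\eta<1$ these chains are strongly connected, with at most $nd+n\le s$ edges. Also $|F|\ge nd/3\ge s/48$ and $\beta=2\epsilon/d$.

First suppose that only $(X_0,X_1)$ is observed from each walk. A flip changes one row, with $\mathrm{KL}\le\chi^2\le8\epsilon^2/d$. Each source has $d$ bits, so the sum in (10) is at most $8m\epsilon^2$. The choice $\epsilon^2=\min\{1/4,|F|/(16m)\}$ gives risk at least $\epsilon/6$, for every $\eta$.

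Given $(X_0,X_1)$, simulate a complete list by continuing with the chain that has $\epsilon=0$. Couple the true and simulated walks so that they make the same decisions at successive visits to $y_q$. With probability $1-\eta$, the first decision is to move to $y_1$. Both walks then cover the cycle in the same order before leaving it. The rest of each list is determined by the decisions at $y_q$, so the two lists agree.

An estimator from complete lists thus yields an estimator from first transitions whose risk is larger by at most $2m\eta$. Taking $\eta=\epsilon/(24m)$ leaves a lower bound of $\epsilon/12$, which proves (a).

**Part (b).** Put $\theta=\min(\delta,1)/4$. By Friedman's theorem [5], for each fixed even $d_0\ge4$ and all large $n$, some simple $d_0$-regular graph on $n$ vertices has all nontrivial adjacency eigenvalues at most $2\sqrt{d_0-1}+1$ in absolute value. Choose $d_0$ so that its walk matrix $E$ has nontrivial eigenvalues at most $\theta$ in absolute value. Since $C_\delta n\le s\le n(n-1)$, a sufficiently large $C_\delta\ge\max(12,2d_0)$ makes $n$ large enough.

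Put $d=\lfloor s/(12n)\rfloor$ and $D=2d+1<n/2$. Start with the matrix that assigns $1/(2D)$ to every pair of states at cyclic distance between $1$ and $D$. Let $F$ consist of the unordered pairs $\{x,y\}\subseteq\{1,\dots,\lfloor n/2\rfloor\}$ with $1\le|x-y|\le d$. Then $|F|\ge nd/3\ge s/72$.

For $\{x,y\}\in F$, $u\in\{2x-1,2x\}$ and $v\in\{2y-1,2y\}$, multiply the entries $(u,v)$ and $(v,u)$ by $1+\epsilon\sigma_{xy}(-1)^{u+v}$, where $0<\epsilon\le1/2$. The resulting matrix $T^\sigma$ is symmetric and stochastic. Define

$$P^\sigma=(1-\theta)E+\theta T^\sigma.$$

It has zero diagonal and at most $n(d_0+2D)\le s$ edges. It is symmetric, and its nontrivial eigenvalues are at most $2\theta\le1/2$ in absolute value. Since $\sum_{t\ge1}(2\theta)^t\le\delta$, it is strongly connected and $(1,\delta)$-diffuse.

Next we bound the number $t_M=\tau_{a_M}$ of observed transitions. For a unit column vector $z$ supported on $A$,

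$$z^\top P^\sigma z\le\frac12+\frac{(\sum_uz_u)^2}{2n}\le\frac12+\frac{|A|}{2n}.$$

The restriction of $P^\sigma$ to $A$ is symmetric and nonnegative, so this bounds its operator norm. From any state, the probability of staying in $A$ for $t$ steps is therefore at most $\sqrt n\,\big(\frac12+\frac{|A|}{2n}\big)^t$.

If $M\le n/2$, each discovery thus takes $O(\log n)$ expected steps. If $M>n/2$, a union bound over the sets $A=S\setminus\{j\}$ bounds the expected cover time by $O(n\log n)$. In both cases $\mathbb Et_M\le C_0M\log n$ for a universal $C_0$.

A flip changes eight entries by $\theta\epsilon/D$ each, so $\beta=8\theta\epsilon/D$. These entries are at least $\theta/(4D)$, so each affected row changes by $\mathrm{KL}\le\chi^2\le8\epsilon^2/D$. Each row is affected by at most $D$ bits. The chain rule for relative entropy up to the stopping time $t_M$ gives

$$\sum_{f\in F}\mathrm{KL}(Q_\sigma\|Q_{\sigma^f})\le8\epsilon^2m\,\mathbb E_\sigma t_M\le8C_0\,\epsilon^2mM\log n.$$

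Choose $\epsilon^2=\min\{1/4,\ |F|/(16C_0mM\log n)\}$. By (10), the risk is at least $2\theta\epsilon/9$, which proves (b). ∎
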